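# Optimal Cost Almost-sure Reachability in Partially Observable Stochastic Games is 4EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with partial observation must reach a target with probability 1 while minimizing the expected sum of positive costs. For POMDPs, Chatterjee, Chmelík, Gupta and Kanodia proved that the optimal cost is double exponential in the worst case and can be approximated. We determine the magnitude of the optimal cost, and the complexity of approximating it, when the environment is adversarial.

(i) If the adversary also has partial observation, then the optimal cost is triple exponential in the worst case, and approximating it is 4EXPTIME-complete.

(ii) If the adversary has perfect observation, then approximation is 2EXPTIME-complete. Hardness holds already for a POMDP in which a single transition probability may vary within an arbitrarily small interval.

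The algorithms achieve any additive error. The hardness results hold for unit costs, and for approximation within a triple-exponential and a double-exponential factor, respectively.

## 1 Introduction

**Optimal cost almost-sure reachability.** The stochastic shortest path problem asks for the least expected total cost of reaching a target, with no discounting and no bound on the horizon. Chatterjee, Chmelík, Gupta and Kanodia [4] studied it for partially observable Markov decision processes (POMDPs). They showed that approximation is undecidable for costs of both signs. For positive costs they gave double-exponential upper and lower bounds on the optimal cost, together with an approximation algorithm. Their model allows dead ends, and the need to avoid dead ends with certainty is what drives their lower bound.

**Adversarial environments.** A POMDP assumes that the environment follows a known probabilistic law. There are three standard ways to drop this assumption.

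- In an *interval POMDP*, an adversary picks transition probabilities from given intervals at every step [3, 13].
- In a *one-sided game*, the controller faces an adversary who observes everything [17].
- In a *two-sided game*, each player receives private signals [1].

Almost-sure reachability is decidable in all three models [1]. We ask how expensive it can be to win almost-surely, and how hard it is to estimate that expense.

**Our contributions.** All costs are positive integers.

1. *(Magnitude).* In two-sided games, a finite optimal cost is at most triple exponential, and this order of magnitude is attained (Theorem 1).
2. *(One-sided games).* Approximating the optimal cost is 2EXPTIME-complete. It remains hard within a double-exponential factor, even when the adversary controls only one probability, within an interval $[\frac12,\frac12+\lambda]$ for an arbitrarily small fixed $\lambda>0$ (Theorem 2).
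3. *(Two-sided games).* Approximating the optimal cost is decidable and 4EXPTIME-complete. It remains hard within a triple-exponential factor (Theorem 3).

| Model | Largest finite optimal cost | Approximation |
|---|---|---|
| POMDPs [4] | double exponential | decidable |
| Interval POMDPs, one-sided games | double exponential | **2EXPTIME-complete** |
| Two-sided games | **triple exponential** | **4EXPTIME-complete** |

In both cases the hard approximation factor has the same order of magnitude as the a priori bound on the cost. So a substantial improvement on the trivial estimate is already as hard as computing the cost to high precision.

*Comparison with related work.* Heuristic search algorithms with convergence guarantees are known for Goal-POMDPs [11] and for one-sided shortest path games [17]. For robust POMDPs and two-sided games, recent work [13] gives PSPACE-hardness for finite horizons and undecidability of exact thresholds for total reward. Deciding almost-sure reachability in two-sided games is 2EXPTIME-complete [1]. To our knowledge, neither the magnitude of the cost in two-sided games nor the complexity of approximation in these models was known.

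*Sources of the techniques.* Our upper bounds follow the plan of [4], which is to restrict to allowed actions and truncate the horizon. We combine it with [1, 12] and with a grid in the spirit of [14]. The main work is in the lower bounds, which rest on two constructions.

In the first, the adversary is forced to maintain a counter with exponentially many bits. We use the secretly checked position of Reif [16], and the observation of [1] that an almost-sure objective keeps the checking player honest.

In the second, the controller can learn a secret bit only by presenting correct computations. Any error turns a tiny positive bias into a negative one, and the adversary cancels negative biases exactly. Tests with tiny success probability go back to [5, 8], and the encoding of words as probabilities is classical [15]. Guessing a secret bit to prove that two distributions differ comes from [9]. The cancellation by the adversary appears to be new.

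We also use theorems on interactive proofs from [6, 10] and ideas from [2, 7], each stated where it is needed.

## 2 Definitions

**Notations.** We write $\mathcal D(X)$ for the set of probability distributions on $X$. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$EXPTIME consists of the languages decidable in time $\exp_j(\mathrm{poly}(n))$.

**Games.** A *(two-sided) game* $G$ has a finite set $S$ of states, an initial state $s_0$, and a further state $\mathsf{target}\notin S$. Each player $i\in\{1,2\}$ has finite sets $A_i$ of actions and $Z_i$ of signals, and the signals include a blank. The transition and cost functions are
$$\delta:S\times A_1\times A_2\to\mathcal D\big((S\times Z_1\times Z_2)\cup\{\mathsf{target}\}\big),\qquad \mathsf c:S\times A_1\times A_2\to\{1,2,\dots\}.$$
In each step the players choose actions simultaneously, and player 1 pays the cost. Then $\delta$ either ends the play at the target, or draws the next state and a signal for each player. Probabilities are rational, and $|G|$ is the length of the binary encoding. Observations attached to states, as in [4], are obtained by storing the last signals in the state.

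**Views and strategies.** The *view* of a player is the sequence of his own actions and signals. A *strategy* maps views to distributions over actions. We write $\sigma$ for strategies of player 1 and $\tau$ for strategies of player 2. By Kuhn's theorem we may also describe strategies using private random memory. A view is *consistent* with $\sigma$ if $\sigma$ gives each of its actions positive probability.

**Optimal cost.** Let $\mathsf{Total}$ be the sum of the costs of a play, and $\mathsf{Total}_T$ the sum over its first $T$ steps. Define
$$\mathsf{Val}(\sigma)=\sup_\tau\mathbb E^{\sigma,\tau}_{s_0}[\mathsf{Total}],\qquad \mathsf{optCost}=\inf_\sigma\mathsf{Val}(\sigma).$$
A strategy of finite value reaches the target almost-surely against every $\tau$. Hence restricting the infimum to almost-sure winning strategies does not change it.

**Subclasses.** A game is *one-sided* if the signal of player 2 consists of the action of player 1, the signal of player 1, and the new state.

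Let $0<\lambda\le\frac14$ be rational. A *$\lambda$-interval POMDP* is a one-sided game with $A_2=\{0,1\}$ in which the action $b$ of player 2 matters for only one pair in $S\times A_1$. That pair has two outcomes, with probabilities $\frac12+\lambda b$ and $\frac12-\lambda b$. By randomizing, player 2 selects a probability in $[\frac12,\frac12+\lambda]$ at each visit. He cannot change which outcomes are possible.

**Approximation.** *Additive approximation* asks, given $G$ and $\epsilon>0$ in binary, to decide whether $\mathsf{optCost}$ is finite and, if so, to compute it up to $\epsilon$. *Approximation within factor $F$* asks for a number in $[\mathsf{optCost},F\cdot\mathsf{optCost}]$. Since $\mathsf{optCost}\ge1$, an algorithm for the first problem solves the second for every $F>1$. Our algorithms solve the first problem and also return strategies. Our hardness results are for the second problem, by polynomial-time gap reductions.

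## 3 Bounds on optCost

We begin with two tools that are used in all our lower bounds.

### 3.1 Programs and counters

**Programs.** A *program* $\Pi$ for a game $G$ consists of an initial register value in $\{0,1\}^d$ and a Boolean circuit of fan-in two computing a map
$$(r,z,\iota)\mapsto(r',a).$$
Here $r$ is the current register, $z$ is the last signal of player 1 (initially blank), and $\iota\in\{0,1\}^d$ is an *input*. The outputs are the new register and the next action of player 1.

A strategy *follows* $\Pi$ if it chooses only the inputs and lets $\Pi$ produce the actions. The inputs may depend on all earlier inputs and signals. They may be random, and if they are not, the strategy is *pure*. Any procedure with polynomially many bits of memory and polynomial time between actions yields a program of polynomial size.

**Intuitive proof idea.** Player 1 has to spell out each evaluation of the circuit. In a hidden branch of the game, an automaton looks for mistakes. This branch can imitate every sequence of signals, so player 1 can never rule it out.

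**Lemma 1.** Let $G$ have unit costs and let $\Pi$ be a program. One can construct in polynomial time a game $G[\Pi]$ with unit costs such that, for some $\ell$ polynomial in the size of $\Pi$:

1. $\mathsf{optCost}(G[\Pi])\ge\frac12\inf\{\mathsf{Val}_G(\sigma):\sigma\text{ follows }\Pi\}$;
2. $\mathsf{optCost}(G[\Pi])\le2+\ell\cdot\mathsf{Val}_G(\sigma)$ for every $\sigma$ that follows $\Pi$.

If $G$ is a $\lambda$-interval POMDP, then $G[\Pi]$ can be taken to be one too, with item 2 restricted to pure $\sigma$.

*Proof.* Give player 1 two new *spelling* actions, 0 and 1. A *frame* consists of $\ell-1$ spelling actions followed by one action of $G$. The spelling actions list the values of the input wires and gates of the circuit in topological order. A view, cut into blocks of length $\ell$, is *faulty* if it violates one of the following conditions.

- Each position carries the right type of action.
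- Each gate has the value determined by its predecessors.
- Each bit of $r$ equals the corresponding bit of $r'$ in the previous frame, and each bit of $z$ agrees with the last signal of the previous frame. In the first frame, these bits have their initial values.
- The action that ends a frame agrees with each output bit for $a$.

Each condition involves at most three positions in two consecutive frames. Hence a nondeterministic automaton of polynomial size accepts exactly the faulty views: it counts positions modulo $\ell$, guesses a condition and checks it. We take this automaton to be complete.

The first step of $G[\Pi]$ sends blank signals and enters one of two branches, each with probability $\frac12$. Frames start after this step.

- The *main branch* is a copy of $G$, in which spelling actions leave the state unchanged and send blank signals.
- The *checking branch* runs the automaton. From a non-accepting state, the play moves to the target with probability $\frac12$. Otherwise player 1 receives a uniformly random signal, and the automaton moves to a uniformly random successor for the action and signal just produced. Accepting states are absorbing.

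Suppose a faulty view is consistent with a strategy. Its shortest faulty prefix occurs in the checking branch with positive probability, together with an accepting run. So the strategy has infinite value. A strategy of finite value therefore induces, in the main branch, a strategy that follows $\Pi$. Player 2 can use any strategy of $G$ at the last steps of the frames. This proves item 1.

Conversely, let $\sigma$ follow $\Pi$, and let player 1 spell its evaluations correctly. No accepting state is reached, so the checking branch lasts two steps in expectation. In the main branch each step of $G$ takes $\ell$ steps, and player 2 learns nothing from the added ones. The expected cost is at most $1+1+\frac\ell2\mathsf{Val}_G(\sigma)$, which proves item 2.

For an interval POMDP, let player 2 observe everything in $G[\Pi]$. There is still only one pair at which his action matters, and item 1 is unaffected. If $\sigma$ is pure, the spelled values are functions of the history in $G$, which player 2 already knows. So item 2 also holds. ∎

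**Counters.** Our plays will consist of *phases*, each of which player 1 wins or loses. A counter $X$ starts at 0. Its *update* $X^+$ is $X+1$ after a win and $\max(X-1,0)$ after a loss. Let $J$ be the number of phases until the counter first equals $k$.

**Lemma 2.** If each phase is won with probability at least $\frac34$ given the past, then $\mathbb E[J]\le2k$. If each is won with probability at most $\frac14$ given the past, then $\mathbb E[J]\ge2(3^k-1)$.

*Proof.* In the first case, $X$ gains at least $\frac12$ per phase in expectation, and $X\le k$ up to phase $J$. In the second case, the expected gain of $3^X$ is at most $0$ when $X\ge1$, and at most $\frac12$ when $X=0$. If $\mathbb E[J]$ is finite, optional stopping gives $3^k-1\le\mathbb E[J]/2$. ∎

When we apply the second bound, we may assume that all phases end almost-surely, since otherwise the expected cost is infinite.

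### 3.2 Lower Bound on optCost

A *contest* is a game without costs or target, whose plays may end by naming one player the winner. We allow an arbitrary contest in the following construction so that we can reuse it in Section 5.

**Intuitive proof idea.** Player 1 may leave only when a counter with $2^m$ bits is full. A small program cannot store such a counter, so player 2 stores it and recites it in every phase. The program remembers one bit, at a position unknown to player 2. Player 1 may also leave if this bit is recited incorrectly, and Lemma 1 prevents him from making a false accusation.

**The games $\mathcal F(\mathcal C,m)$.** Let $\mathcal C$ be a contest, let $m\ge2$, and put $M=2^m$ and $k=2^M-1$. Let $G$ have unit costs and consist of $\mathcal C$ and a new initial state, in which player 1 has four commands.

- `coin` produces a win with probability $\frac14$ and a loss otherwise.
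- `start` enters $\mathcal C$. The play returns to the initial state when a winner is named. Player 1 may also resign at any step, which counts as a loss.
- `listen` gives player 1, as his signal, a pair of bits chosen by player 2.
- `stop` moves to the target.

Both players are told these commands, and all wins and losses.

The program $\Pi$ stores a position $j\in\{1,\dots,M\}$ and a bit $\beta$. Initially $j$ is an input and $\beta=0$. Each phase is as follows.

1. Player 1 chooses `coin` or `start`, and in the latter case plays the contest as he likes. This determines whether the phase is won.
2. Player 1 inputs a position $j'$. During $M$ `listen` steps, player 2 transmits two $M$-bit numbers $u,v$ in parallel, least significant bit first.
3. The program checks that $v=u^+$ and $u[j]=\beta$. If a check fails, or if $v=k$, it plays `stop`. Otherwise it sets $(j,\beta):=(j',v[j'])$.

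This needs $O(m)$ bits of memory. We put $\mathcal F(\mathcal C,m)=G[\Pi]$, which can be constructed in time $\mathrm{poly}(|\mathcal C|,m)$.

**Lemma 3.** The optimal cost of $\mathcal F(\mathcal C,m)$ is finite, and the following hold.

1. If player 2 has a strategy in $\mathcal C$ against which player 1 always wins with probability at most $\frac14$, then $\mathsf{optCost}\ge\exp_3(m)$.
2. If player 1 has a strategy in $\mathcal C$ that wins within $t$ steps with probability at least $\frac34$ against every strategy, then $\mathsf{optCost}\le\mathrm{poly}(|\mathcal C|,m)\cdot t\cdot\exp_2(m+1)$.

*Proof.* For item 1, player 2 uses the given strategy in every contest and transmits the true counter. No check ever fails. By Lemma 2, every strategy following $\Pi$ has value at least $2(3^k-1)$. Lemma 1 gives $\mathsf{optCost}\ge3^k-1\ge2^{k+1}=\exp_3(m)$.

For the other claims, player 1 chooses all positions uniformly and independently. Let $X$ be the number $v$ of the previous phase, with $X=0$ initially. The position $j$ does not influence the play before the check $u[j]=\beta$. So it is uniform given the play up to that check. Consequently, if $u\ne X$, the play stops with probability at least $1/M$. If $u=X$, then the play stops or $v=X^+$.

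Suppose player 1 always chooses `coin`. By induction on $k-X$, the play stops within the next $k-X$ phases with probability at least $4^{-(k-X)}/M$. This holds after every history and against every $\tau$, so the value is finite.

For item 2, player 1 always chooses `start`, uses the given strategy, and resigns after $t$ steps. Let $\Phi=kM+k-X$ while the play continues, and $\Phi=0$ once it has stopped. Consider the value of $\Phi$ after one phase.

- If $u=X$, it is at most $kM+k-X^+$.
- If $u\ne X$, its expectation is at most $(1-1/M)(kM+k)\le kM\le kM+k-X^+$.

Since $\mathbb E[X^+]\ge X+\frac12$, the potential $\Phi$ drops by at least $\frac12$ per phase in expectation. So the expected number of phases is at most $2k(M+1)$. Each phase takes at most $t+M+3$ steps, and $kM^2\le2^{2M}=\exp_2(m+1)$. Lemma 1 completes the proof. ∎

### 3.3 Upper Bound on optCost

**Winning belief-supports and allowed actions.** For $U\subseteq S$, let $\mathsf{Update}(U,a,z)$ be the set of states $s'$ with $\delta(s,a,b)(s',z,z_2)>0$ for some $s\in U$, $b$ and $z_2$. Starting from $U$ and iterating along a view $\rho$ gives its *belief-support* $U_\rho$.

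The set $U$ is *winning* if some $\sigma$ reaches the target almost-surely from every $s\in U$ against every $\tau$. The winning sets can be computed in double-exponential time [1, Theorem 3 of the arXiv version]. Following [4], put
$$\mathsf{Allow}(U)=\{a:\mathsf{Update}(U,a,z)\text{ is winning for all }z\}.$$
A strategy is *safe from $U$* if, at every view $\rho$ consistent with it, it uses only actions in $\mathsf{Allow}(U_\rho)$.

**Lemma 4.** Every strategy $\sigma$ that is almost-sure winning from $U$ is safe from $U$. In particular, $\mathsf{Allow}(U)\neq\emptyset$ for winning $U$.

*Proof.* It suffices to show that $U_\rho$ is winning for every view $\rho$ consistent with $\sigma$. Let $s'\in U_\rho$ and let $\tau$ be any strategy. Some finite play from a state of $U$ has view $\rho$ and ends in $s'$. Let player 2 use the actions of this play and then switch to $\tau$. The finite play has positive probability. Hence the continuation of $\sigma$ after $\rho$ wins almost-surely from $s'$ against $\tau$. ∎

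**The strategy $\sigma_{\mathsf{Allow}}$.** This strategy tracks the belief-support and plays the allowed actions uniformly at random. Let $n=|S|$, let $\mathsf c_{\max}$ be the largest cost, and let $p$ be the least positive transition probability divided by $|A_1|$. Put $K=2^{n2^n}$ in general, and $K=n2^n$ for one-sided games. Define
$$\mathcal U=\mathsf c_{\max}\cdot K\cdot p^{-K}.$$

**Lemma 5.** Let $U$ be winning and $s\in U$. Started in state $s$ with belief-support $U$, the strategy $\sigma_{\mathsf{Allow}}$ has expected cost at most $\mathcal U$ against every $\tau$.

*Proof.* Fixing $\sigma_{\mathsf{Allow}}$ leaves a POMDP for player 2 on $Q=\{(s,U):U\text{ winning},\ s\in U\}$. We have $|Q|\le n2^n$, and all positive transition probabilities are at least $p$.

Let $\mathcal Y_j$ be the family of sets $Y\subseteq Q$ such that one pure strategy of player 2 surely avoids the target for $j$ steps from every element of $Y$. Then $Y\in\mathcal Y_{j+1}$ if and only if some action cannot lead from $Y$ to the target and, for each signal, leads to a set in $\mathcal Y_j$. The sequence $(\mathcal Y_j)$ is decreasing, so it stabilizes within $2^{|Q|}$ steps. In a one-sided game, the sets of size at most one are closed under these successors, and on them it stabilizes within $|Q|$ steps.

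Thus, if $\{(s,U)\}\in\mathcal Y_K$, some $\tau$ surely avoids the target forever against $\sigma_{\mathsf{Allow}}$. Let $\sigma$ be almost-sure winning from $U$. By Lemma 4, every finite play from $s$ that is possible under $(\sigma,\tau)$ is possible under $(\sigma_{\mathsf{Allow}},\tau)$. So $\sigma$ never reaches the target, a contradiction.

Hence, from every element of $Q$ and against every pure $\tau$, the target is reached within $K$ steps with probability at least $p^K$. By averaging, the same holds for randomized $\tau$. Applying this after every history bounds the expected number of steps by $Kp^{-K}$. ∎

Apply Lemma 3 to a contest that player 2 wins immediately. Together with Lemma 5 and the lower bound of [4] for POMDPs, this gives our first theorem.

**Theorem 1.** If the optimal cost of a game $G$ is finite, then it is at most $\exp_3(\mathrm{poly}(|G|))$. There are games of size $\mathrm{poly}(m)$ with unit costs and $\exp_3(m)\le\mathsf{optCost}<\infty$. For one-sided games, both statements hold with $\exp_2$ in place of $\exp_3$.

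### 3.4 Finite-horizon strategies

By Lemma 5, $\mathsf{optCost}$ is finite if and only if $\{s_0\}$ is winning. Assume that it is, and let $0<\epsilon\le1$. Put $T=\lceil4\,\mathcal U^2/\epsilon\rceil$ and
$$v_T=\inf_{\sigma\text{ safe from }\{s_0\}}\ \sup_\tau\ \mathbb E_{s_0}^{\sigma,\tau}[\mathsf{Total}_T].$$
The truncation argument of [4] carries over to games.

**Lemma 6.** Let $\sigma$ be safe from $\{s_0\}$, with $\sup_\tau\mathbb E^{\sigma,\tau}_{s_0}[\mathsf{Total}_T]\le w\le v_T+\epsilon/2$. Let $\sigma^*$ play $\sigma$ for $T$ steps and then $\sigma_{\mathsf{Allow}}$. Then $|w-\mathsf{optCost}|\le\epsilon$ and $\mathsf{Val}(\sigma^*)\le\mathsf{optCost}+\epsilon$.

*Proof.* Lemmas 4 and 5 give $v_T\le\mathsf{optCost}\le\mathcal U$, so $w\le2\mathcal U$. Each step costs at least 1. Hence, against any $\tau$, the play survives $T$ steps with probability at most $w/T$. By Lemma 5, $\mathsf{Val}(\sigma^*)\le w+w\,\mathcal U/T\le w+\epsilon/2$. Therefore
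$$w-\epsilon/2\le\mathsf{optCost}\le\mathsf{Val}(\sigma^*)\le w+\epsilon/2.\qquad∎$$

## 4 Approximating optCost for One-sided Games

### 4.1 Approximation algorithm

Here $T$ is double exponential, so the game tree of depth $T$ is triple exponential. We avoid the tree by computing guaranteed cost vectors on a grid.

**Lemma 7.** For one-sided games, an additive approximation and a finite-memory strategy of value at most $\mathsf{optCost}+\epsilon$ can be computed in double-exponential time.

*Proof.* Let $\Delta=1/\lceil2T/\epsilon\rceil$, and let $\Lambda$ be the set of multiples of $\Delta$ in $[0,T(\mathsf c_{\max}+1)]$. We omit the signal of player 2 from $\delta$.

For winning $U$ we define sets $W_j(U)\subseteq\Lambda^U$. Put $W_0(U)=\Lambda^U$. A vector $\alpha$ belongs to $W_{j+1}(U)$ if there are $\pi\in\mathcal D(\mathsf{Allow}(U))$ and weights $\mu(a,z,\beta)\ge0$, for $\beta\in W_j(\mathsf{Update}(U,a,z))$, such that $\sum_\beta\mu(a,z,\beta)=\pi(a)$ for all $a,z$, and
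$$\alpha(s)\ \ge\ \sum_a\pi(a)\,\mathsf c(s,a,b)+\sum_{a,z,\beta}\mu(a,z,\beta)\sum_{s'}\delta(s,a,b)(s',z)\,\beta(s')\qquad(s\in U,\ b\in A_2).$$
This is a linear feasibility problem of double-exponential size. Computing all the sets for $j\le T$ takes double-exponentially many such tests.

*Each $\alpha\in W_j(U)$ can be guaranteed.* With memory $(j,U,\alpha)$, player 1 draws $a$ from $\pi$. On signal $z$, he moves to memory $(j-1,\mathsf{Update}(U,a,z),\beta)$ with probability $\mu(a,z,\beta)/\pi(a)$. He plays only allowed actions. By induction, the expected cost of $j$ steps from $s$ is at most $\alpha(s)$ against every $\tau$.

*Each safe strategy is nearly matched.* For $\sigma$ safe from $U$, put $\alpha_j^\sigma(s)=\sup_\tau\mathbb E_s^{\sigma,\tau}[\mathsf{Total}_j]$. Let $\pi$ be the first move of $\sigma$, and $\sigma_{a,z}$ its continuation after $(a,z)$. Player 2 observes $(a,z,s')$ and can optimize separately for each such triple. Hence
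$$\alpha_{j+1}^\sigma(s)=\max_b\sum_a\pi(a)\Big[\mathsf c(s,a,b)+\sum_{z,s'}\delta(s,a,b)(s',z)\,\alpha_j^{\sigma_{a,z}}(s')\Big].$$
By induction, $W_j(U)$ contains a vector that is at most $\alpha_j^\sigma+j\Delta$ in every coordinate. For the inductive step, concentrate $\mu(a,z,\cdot)$ on the vector obtained for $\sigma_{a,z}$, and round the result up to the grid.

Thus $w=\min W_T(\{s_0\})$ and its strategy satisfy the hypotheses of Lemma 6. ∎

### 4.2 Hardness with one uncertain probability

Fix $\lambda$, a language $L\in\mathrm{2EXPTIME}$ and an input $x$.

**The verifier.** We use the following theorem of Goldwasser, Kalai and Rothblum [10].

> Every language in P has a public-coin interactive proof, with perfect completeness and soundness error $\frac12$, whose verifier runs in logarithmic space and polynomial time.

Pad $x$ to double-exponential length. This gives a verifier for $L$ with space $O(2^{q_0})$ and time $2^{O(2^{q_0})}$, where $q_0\ge|x|$ is polynomial in $|x|$. Let $N=2^q$, where $q$ exceeds $q_0$ by a large constant, so that in particular $N\ge16$ and $2^{-N}\le\lambda$. Repeat the protocol $13N$ times and simulate it on one tape. We obtain a machine $V$ with these properties.

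- In each step, $V$ takes one bit from the prover and then one public fair coin. It may ignore either.
- Its configurations are $N$-bit words, and every run halts within $2^{N-1}$ steps.
- If $x\in L$, some deterministic prover always makes $V$ accept. If $x\notin L$, every prover makes $V$ accept with probability at most $2^{-13N}$.

A program that reads two words in parallel can check that the second is the successor of the first. It can also recognize initial, halting and accepting configurations. It lacks the memory to compare two words that arrive one after the other.

**Intuitive proof idea.** Player 1 must guess a secret bit $h$. Each time he presents an accepting run of $V$, he sees a coin. The coin is fair if $h=0$. If $h=1$, its bias is a tiny positive bonus, minus a weighted sum of squared copying errors, plus a nonnegative amount chosen by player 2.

A correct run gives a positive bias, which player 2 cannot remove, so many repetitions reveal $h$. An incorrect run would give a negative bias, which would also reveal $h$. But player 2 cancels it exactly, and player 1 learns nothing.

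**The interval POMDP $G_\lambda$.** This game has unit costs and depends only on $\lambda$. Its states are a special state $s^*$ and the valuations of the following hidden variables:

- a secret bit $h$, a flag $f$, and a score $\omega\in\{-1,0,1\}$;
- a *stage* in {idle, first, second, done};
- two *samplers*, each with a side in {first, second}, a status (waiting or finished), and a value $\xi_1$, respectively $\xi_2$, in $\{-1,0,1\}$.

The actions of player 1 are listed below. All random choices are independent, and his signal is blank unless stated otherwise.

| Action | Effect |
|---|---|
| `new` | Draw $h$ uniformly. |
| `guess`$(g)$ | Signal whether $g=h$. |
| `toss` | Signal a fair coin. |
| `raise` | Set $f=1$. |
| `halve` | Set $f=0$ with probability $\frac12$. |
| `reset` | Set the stage to idle. Give each sampler a uniform side, status waiting, and value 0. |
| `advance` | Move the stage one step: second to done, or first to second, or idle to first if $f=1$. |
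| `feed`$(u,v)$, for bits $u,v$ | Each waiting sampler whose side equals the stage finishes with probability $\frac12$. If it does, its value becomes $v$ in stage first and $-u$ in stage second. |
| `close` | If $f=1$, set $\omega=1$. Otherwise set $\omega=-\xi_1\xi_2$ if the stage is second or done, and $\omega=0$ if not. Then, if $h=1$, move to $s^*$ with probability $\frac12$. |
| `read` | Signal a bit. Outside $s^*$, it is 1 with probability $\frac12+h\lambda\omega$. In $s^*$, it is 1 with probability $\frac12+\lambda b$, and the play returns to a fixed valuation with $h=1$. |
| `stop` | Move to the target. |

In $s^*$, all actions other than `read` have no effect. The action $b$ of player 2 matters only at the pair ($s^*$, `read`).

**The program.** A *lottery of order $j$* is `raise` followed by $j$ times `halve`. It leaves $f=1$ with probability $2^{-j}$.

A *trial* starts with `reset` and proceeds in rounds $i=1,2,\dots$ as follows.

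1. Player 1 inputs the prover's bit, and `toss` supplies the public coin.
2. The program runs a lottery of order $N$ and plays `advance`.
3. Player 1 inputs two $N$-bit words $C_i,D_i$ in parallel. The program plays `feed`$(C_i[j],D_i[j])$ for $j=1,\dots,N$.

The program checks that $C_1$ is the initial configuration, and that $D_i$ is the successor of $C_i$ for the bit and coin of round $i$. The trial ends after the first round $r$ in which a check fails or $D_r$ is halting.

The trial is *complete* if all checks passed and $D_r$ is accepting. Only in this case, the program runs a lottery of order $4N$ and plays `close` and `read`. A complete trial is *genuine* if $C_{i+1}=D_i$ for all $i<r$.

A *quiz* starts with `new` and repeats trials. After each trial the program tosses $12N$ coins. If all are heads, player 1 inputs a guess for $h$, the program submits it, and the quiz ends.

A *phase* consists of three quizzes and is won if all three guesses are correct. The program maintains the counter of Lemma 2 and plays `stop` when it reaches $k=2^m$, where $m$ exceeds $q$ by a large constant. This program $\Pi_x$ has size $\mathrm{poly}(m)$.

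Put $\gamma=2^{-N}$ and $\eta=2^{-4N}$. For a complete trial, let $\bar\omega$ be the expectation of the score computed by `close`, given $h$ and the view of player 1 up to that action.

**Lemma 8.** The number $\bar\omega$ depends only on the words fed in the trial. If the trial is genuine, then $\bar\omega=\eta$. Otherwise $-1\le\bar\omega\le0$.

*Proof.* Between `reset` and `close`, player 1 sees only public coins. So the hidden random choices of the trial are independent of $h$ and of his view.

Write $\langle C\rangle=\sum_jC[j]2^{-j}$. The stage leaves idle in round $i$ with probability $\gamma(1-\gamma)^{i-1}$. Given this event with $i<r$, the two samplers are independent, and each has mean $\frac12(\langle D_i\rangle-\langle C_{i+1}\rangle)$. Therefore
$$\bar\omega=\eta-\frac{1-\eta}4\sum_{i=1}^{r-1}\gamma(1-\gamma)^{i-1}\big(\langle D_i\rangle-\langle C_{i+1}\rangle\big)^2 .$$
For a genuine trial the sum vanishes. Otherwise, let $i$ be least with $D_i\ne C_{i+1}$. The first $i$ rounds follow a real run of $V$, so $i\le2^{N-1}$ and $(1-\gamma)^{i-1}\ge\frac12$. Also $|\langle D_i\rangle-\langle C_{i+1}\rangle|\ge2^{-N}$ and $1-\eta\ge\frac12$. Hence $\bar\omega\le2^{-4N}-2^{-3N-4}\le0$. ∎

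**Lemma 9.** If $x\in L$, then $\mathsf{optCost}(G_\lambda[\Pi_x])\le\exp_2(m-2)$.

*Proof.* Player 1 acts as the successful prover and feeds the true configurations, so every trial is genuine. If $h=0$, the signals of `read` are independent fair coins. If $h=1$, then by Lemma 8, whatever player 2 does, each is 1 with probability at least
$$\tfrac12\big(\tfrac12+\lambda\eta\big)+\tfrac12\cdot\tfrac12=\tfrac12+\tfrac{\lambda\eta}2,$$
given the history before its trial.

Let $R=2^{11N}$. Player 1 guesses 1 exactly when the quiz had at least $R$ trials and the fraction of ones in the first $R$ readings exceeds $\frac12+\lambda\eta/4$. This strategy is pure.

The quiz has fewer than $R$ trials with probability at most $R\cdot2^{-12N}=2^{-N}$. Since $\lambda\eta/4\ge2^{-5N-2}$, the Azuma–Hoeffding inequality bounds the probability of a wrong guess by
$$2^{-N}+e^{-2R\cdot2^{-10N-4}}=2^{-N}+e^{-2^{N-3}}\le\tfrac1{12}.$$
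So each phase is won with probability at least $\frac34$.

A trial takes $O(N2^N)$ steps, and a quiz has $2^{12N}$ trials in expectation. So the expected length of a phase, given the past, is at most $2^{15N}$. Lemmas 1 and 2 give
$$\mathsf{optCost}\le2+\mathrm{poly}(m)\cdot2^{m+1}\cdot2^{15N}.$$
This is at most $\exp_2(m-2)$ when the constant $m-q$ is large enough. ∎

**Lemma 10.** If $x\notin L$, then $\exp_2(m)\le\mathsf{optCost}(G_\lambda[\Pi_x])<\infty$.

*Proof.* In $s^*$, player 2 computes $\bar\omega$ from the actions of player 1 and plays $b=1$ with probability $\max(0,-\bar\omega)$. Consider a complete trial that is not genuine. Given $h=1$ and the view of player 1, the reading is 1 with probability
$$\tfrac12\big(\tfrac12+\lambda\bar\omega\big)+\tfrac12\big(\tfrac12-\lambda\bar\omega\big)=\tfrac12,$$
exactly as for $h=0$. So within a quiz, until the reading of the first genuine trial, the view of player 1 has the same law for both values of $h$.

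A genuine trial is an accepting run of $V$ on the prover bits of player 1 and fresh public coins. Given the past, a trial is therefore genuine with probability at most $2^{-13N}$. A quiz has at most $2^{12N}$ trials in expectation, so it contains a genuine trial with probability at most $2^{-N}$.

It follows that each guess is correct with conditional probability at most $\frac12+2^{-N}$, and each phase is won with probability at most $(\frac12+2^{-N})^3\le\frac14$. Lemmas 1 and 2 give $\mathsf{optCost}\ge3^k-1\ge2^k=\exp_2(m)$.

For finiteness, player 1 fails a check in the first round of every trial and always guesses 0. Phases then have bounded expected length and are won independently with probability $\frac18$. This pure strategy has finite value, and Lemma 1 applies. ∎

Since $\exp_2(m-2)^2<\exp_2(m)$, an approximation within factor $\exp_2(m-2)$ decides whether $x\in L$. The game has size $\mathrm{poly}(m)$, and $m$ is polynomial in $|x|$. Taking $L$ to be 2EXPTIME-complete and using Lemma 7, we obtain the following.

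**Theorem 2.** Approximating the optimal cost of one-sided games with positive costs is 2EXPTIME-complete. Additive approximation is possible in double-exponential time. For every rational $0<\lambda\le\frac14$ there is $\kappa>0$ such that approximation within factor $\exp_2(|G|^\kappa)$ is 2EXPTIME-hard for $\lambda$-interval POMDPs with unit costs and finite optimal cost.

**Remark 1.** The adversary of Lemma 10 uses only the actions of player 1, so the hardness does not depend on his seeing the hidden state. It does depend on $\lambda>0$, and on his choosing the probability anew at each visit. We make no hardness claim for ordinary POMDPs.

## 5 Approximating optCost for Two-sided Games

### 5.1 Approximation algorithm

**Lemma 11.** For two-sided games, an additive approximation and a finite-memory strategy of value at most $\mathsf{optCost}+\epsilon$ can be computed in quadruple-exponential time.

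*Proof.* Compute the winning belief-supports. Unfold the game for $T$ steps, restricting player 1 to allowed actions, with payoff $\mathsf{Total}_T$. The allowed actions depend only on his view. So the result is a finite zero-sum game in extensive form with perfect recall, and its value is $v_T$. Since $T$ is triple exponential, the tree has quadruple-exponential size. The value and optimal strategies of such a game can be computed in time polynomial in the size of the tree [12]. Now apply Lemma 6. ∎

### 5.2 Hardness

We show that none of the four exponentials can be removed.

**Referees.** A *referee* is a probabilistic Turing machine with a read-only input $x$ and one work tape. In each step it privately receives a symbol from each player, tosses a private coin, and privately sends a symbol to each player. It may halt and name a winner.

It is a referee *for $L$ with space $s(n)$, time $t(n)$ and error $\varepsilon$* if the following hold for $n=|x|$.

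- It never uses more than $s(n)$ work cells.
- If $x\in L$, player 1 has a strategy that, against every strategy, wins within $t(n)$ steps with probability at least $1-\varepsilon$.
- If $x\notin L$, player 2 has such a strategy.

We use the following theorem of Feige and Kilian [6].

> Every language in EXPTIME has a referee with polynomial time and space, and error at most $\frac1{100}$.

Their referee exchanges private messages in rounds. To fit our definition, pad all messages and computations to fixed lengths, so that timing reveals nothing.

**Intuitive proof idea.** By padding, a language in 4EXPTIME has a referee that runs in triple-exponential time. Lemma 3 tolerates a contest of this duration, but it needs the contest to have few states. We therefore make the players store the referee's tape.

That competing provers can replace the memory of a verifier goes back to Feige and Shamir [7]. We prove a version that preserves secrecy and running time, using secret sharing and fingerprints of the kind used in memory checking [2].

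**Lemma 12.** Let $s(n)=\exp_j(q(n))$, where $j\ge0$ and $q(n)\ge n$ is a polynomial. Suppose $L$ has a referee with space $O(s)$, time $t$ and error $\varepsilon$. Then it has a referee with space $O(\log s)$, time $t\cdot\mathrm{poly}(s)$ and error $\varepsilon+\frac1{100}$.

*Proof.* Let the old referee use $s'=O(s)$ cells over the alphabet $\Gamma=\{0,1\}^d$. The new referee keeps the old control state and both head positions in its own memory. It represents the work tape as $y_1\oplus y_2$, where the *share* $y_i\in\Gamma^{s'}$ has been sent to player $i$.

Let $B$ be the least power of two with $B\ge100\,s'|\Gamma|$, and let $P$ be the least prime above $B$. Read the symbols of $\Gamma$ as integers. For a *key* $r\in\{0,\dots,B-1\}$, the *fingerprint* of a share $y$ is
$$F_r(y)=\sum_{l=1}^{s'}y[l]\,r^l\bmod P.$$
Two distinct shares have equal fingerprints for at most $s'$ keys, which is at most a $\frac1{100}$ fraction of all keys.

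The new referee first sends out random shares of the blank tape. It keeps their fingerprints under a secret uniform key. It then simulates each old step as follows.

1. It receives the players' symbols for this step and draws a fresh secret key.
2. For each cell in turn, it asks both players for their share of the cell and takes the XOR. At the head position, it performs the old transition and replaces the symbol accordingly. It sends out fresh uniformly random shares of the resulting symbol. Along the way, it fingerprints the returned shares under the previous key and the new shares under the fresh key.
3. If a returned share has the wrong fingerprint, its owner loses (player 1 is tested first). Otherwise the referee delivers the messages or the verdict of the simulated step.

If the simulated head leaves the $s'$ cells, the referee halts with an arbitrary verdict. Every internal computation is padded by a clock to a duration that depends only on $n$. All this takes space $O(\log s)$, and time $\mathrm{poly}(s)$ per simulated step.

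Suppose $x\in L$. Player 1 uses his old strategy on the simulated messages. He returns his shares faithfully and otherwise ignores them, so he never fails a fingerprint test.

Fix a strategy $\tau'$ of player 2. Each share symbol that player 2 receives is uniform, given the simulated configuration and everything he has seen. Define a strategy $\tau$ for the old referee as follows. It runs $\tau'$, feeding it independent uniform symbols as shares, until $\tau'$ first returns a wrong share. After that it plays arbitrarily. The old and new interactions can be coupled so that they agree until this first wrong share.

If no wrong share is returned in the first $t$ simulated steps, the two verdicts within those steps agree. Otherwise, consider the first wrong share. The key used to test it has not influenced any message so far, so the share is independent of that key. It passes the test with probability at most $\frac1{100}$, and if it fails, player 1 wins at once.

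Thus player 1 fails to win within $t$ simulated steps with probability at most $\varepsilon+\frac1{100}$. The case $x\notin L$ is symmetric. ∎

**Lemma 13.** Let $L\in\mathrm{4EXPTIME}$. From $x$ one can compute in polynomial time a number $m$, polynomial in $|x|$, and a game of size $\mathrm{poly}(m)$ with unit costs and finite optimal cost, such that
$$x\in L\ \Rightarrow\ \mathsf{optCost}\le\exp_3(m-2),\qquad x\notin L\ \Rightarrow\ \mathsf{optCost}\ge\exp_3(m).$$

*Proof.* Padding inputs to triple-exponential length puts $L$ in EXPTIME. By the theorem of Feige and Kilian, $L$ has a referee with space and time $\exp_3(q(n))$ and error $\frac1{100}$, for some polynomial $q(n)\ge n$.

Apply Lemma 12 four times. The space becomes successively
$$O(\exp_2(q)),\qquad O(\exp_1(q)),\qquad O(q),\qquad O(\log n).$$
The final error is at most $\frac5{100}$. The final time is polynomial in $\exp_3(q(n))$, and hence at most $t=\exp_3(q'(n))$ for a polynomial $q'\ge q$.

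On input $x$, the final referee has polynomially many configurations. Taking them as states gives a contest $\mathcal C_x$, computable in polynomial time. Let $m$ exceed $q'(|x|)$ by a large constant, and output $\mathcal F(\mathcal C_x,m)$.

By Lemma 3 the optimal cost is finite. If $x\notin L$, item 1 of that lemma gives $\mathsf{optCost}\ge\exp_3(m)$. If $x\in L$, item 2 gives
$$\mathsf{optCost}\le\mathrm{poly}(m)\cdot\exp_3(q'(|x|))\cdot\exp_2(m+1)\le\exp_3(m-2).\qquad∎$$

Since $\exp_3(m-2)^2<\exp_3(m)$, an approximation within factor $\exp_3(m-2)$ decides whether $x\in L$. Taking $L$ to be 4EXPTIME-complete and using Lemma 11, we obtain our main result.

**Theorem 3.** Approximating the optimal cost of two-sided games with positive costs is 4EXPTIME-complete. Additive approximation is possible in quadruple-exponential time. There is $\kappa>0$ such that approximation within factor $\exp_3(|G|^\kappa)$ is 4EXPTIME-hard, even for games with unit costs and finite optimal cost.

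**Remark 2.** When the optimal cost is finite, we have $1\le\mathsf{optCost}\le\mathcal U$. So $\mathcal U$ itself is an approximation within factor $\exp_3(\mathrm{poly}(|G|))$, and within factor $\exp_2(\mathrm{poly}(|G|))$ for one-sided games. The factors in Theorems 2 and 3 are therefore optimal up to the exponent $\kappa$. By the time hierarchy theorem, the lower bounds are also unconditional. No exponential-time algorithm achieves the factor of Theorem 2, and no triple-exponential-time algorithm achieves the factor of Theorem 3.
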